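# A short proof of the local attraction of EM to degenerate univariate Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biernacki and Chrétien showed that a Gaussian component concentrated enough at one observation is driven to degeneracy by the EM algorithm, and that its updated variance is exponentially small. They assume that the observations are distinct, that no other component degenerates at the same observation, and that some component stays away from degeneracy. Both conclusions are proved here, under weaker conditions on the other components, from two elementary bounds and without any Taylor expansion. It also follows that, for distinct observations, the likelihood tends to infinity along every EM sequence started above a threshold depending only on the sample and the number of components.

**Keywords**

EM algorithm, Gaussian mixtures, degeneracy, domain of attraction, elementary proof.

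## 1 Introduction

Gaussian mixtures are usually fitted by maximum likelihood with the EM algorithm (Dempster et al. 1977). On the real line, a mixture of $K\ge 2$ components has density

$$f(x|\theta)=\sum_{k=1}^K p_k\,\phi(x|\mu_k,\sigma_k^2),\qquad \phi(x|\mu,\sigma^2)=\frac{1}{\sigma\sqrt{2\pi}}\exp\Big(-\frac{(x-\mu)^2}{2\sigma^2}\Big). \tag{1}$$

The parameter $\theta$ collects the proportions $p_k>0$, which sum to one, the centers $\mu_k$ and the variances $\sigma_k^2>0$. A sample $x_1,\dots,x_n$ with $n\ge2$ has likelihood

$$\ell(\theta)=\prod_{i=1}^n f(x_i|\theta). \tag{2}$$

This function is unbounded, because one component can shrink onto an observation (Kiefer and Wolfowitz 1956, Day 1969).

Biernacki and Chrétien (2003) described how EM behaves near such a degenerate solution. Under two restrictions on the other components, recalled in Section 2.2.1, their Theorem 1 gives a domain of attraction and their Theorem 2 gives an exponential bound on the updated variance. They expand the conditional probabilities and the three updated parameters to first order, substitute these expansions into the density, and control the result with two lemmas. Archambeau et al. (2003) related the collapse of a component to outliers and repeated observations. Ingrassia and Rocci (2011) extended the study of Biernacki and Chrétien to the multivariate case.

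This note gives a shorter proof of the two theorems. Near degeneracy, the vector that has to contract is governed by a single coordinate, the reciprocal of the density at the observation concerned. After an EM step, that coordinate is at most a constant times the new standard deviation, and the least squares property of the mean shows that the latter is exponentially small. The new center never has to be estimated.

Section 2 contains the whole proof. Section 3 compares it with earlier work and draws a consequence that needs no restriction on the components.

## 2 EM near a degenerate solution

After a small example, we prove attraction. The speed is then read from the same calculation.

### 2.1 A two-point example

Take $x_1=0$, $x_2=1$ and two components of equal proportions, the first being $N(0,s^2)$. If the second is $N(1/2,1/4)$ and $s^2=10^{-2}$, one EM step reduces the first variance to about $1.8\times10^{-21}$.

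If instead the second component is also $N(0,s^2)$, all conditional probabilities equal $1/2$. One step then turns both components into $N(1/2,1/4)$, however small $s$ is. Some assumption on the rest of the mixture is therefore necessary.

### 2.2 Attraction to degeneracy

#### 2.2.1 Notation and assumptions

The observations are assumed distinct throughout. This holds with probability one for an i.i.d. sample from a density, and everything else below is deterministic.

Put $f_{ik}=p_k\phi(x_i|\mu_k,\sigma_k^2)$ and $t_{ik}=f_{ik}/f(x_i|\theta)$. A superscript $+$ marks values after one EM step:

$$p_k^+=\frac1n\sum_i t_{ik},\qquad \mu_k^+=\frac{\sum_i t_{ik}x_i}{\sum_i t_{ik}},\qquad (\sigma_k^+)^2=\frac{\sum_i t_{ik}(x_i-\mu_k^+)^2}{\sum_i t_{ik}}. \tag{3}$$

All $t_{ik}$ are positive, so the new proportions and variances are positive and the step can be repeated.

Fix an observation $i_0$ and a component $k_0$. As in Biernacki and Chrétien (2003), closeness to degeneracy is measured by the norm of

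$$u_0=\Big[\frac1{f_{i_0k_0}},\ \{f_{ik_0}\}_{i\ne i_0}\Big].$$

We use the maximum norm. Another norm would only change the value of $\epsilon$ in the theorems.

Their two restrictions say that no other component is near degeneracy at $x_{i_0}$, and that some component is away from degeneracy. In terms of $\tilde f_{ik_0}=\sum_{k\ne k_0}f_{ik}$, these provide fixed constants $C,c>0$ such that

$$\tilde f_{i_0k_0}\le C,\qquad \tilde f_{ik_0}\ge c\quad(i\ne i_0). \tag{4}$$

We need only

$$t_{i_0k_0}\ge\frac1K,\qquad f(x_i|\theta)\ge c\quad(i\ne i_0). \tag{5}$$

Condition (4) implies (5) as soon as $\|u_0\|\le1/C$, because then $f_{i_0k_0}\ge\tilde f_{i_0k_0}$ and so $t_{i_0k_0}\ge1/2$.

Finally, let

$$d=\min_{i\ne i_0}|x_i-x_{i_0}|,\qquad h(s)=\frac1s\exp\Big(-\frac{d^2}{8s^2}\Big).$$

A Gaussian density with standard deviation $s$ is at most $1/s$ everywhere, and at most $h(s)$ at distance $d/2$ or more from its center. Since $h(s)=o(s^2)$ as $s\to0$, we can fix $s_0\in(0,1)$ such that $h(s)\le s$ for $0<s\le s_0$.

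#### 2.2.2 Two bounds on the densities

*A component that is high at one observation is low at the others.* Let $\theta$ be any parameter with $1/f_{i_0k_0}\le s_0$. Then $\sigma_{k_0}\le1/f_{i_0k_0}\le s_0$, so $h(\sigma_{k_0})<1<f_{i_0k_0}$. Hence $x_{i_0}$ lies within $d/2$ of $\mu_{k_0}$, and every other observation is at least $d/2$ away from $\mu_{k_0}$. This gives the following inequalities, which in turn give the final equality:

$$\frac1{f_{i_0k_0}}\le s_0\quad\Longrightarrow\quad f_{ik_0}\le h(\sigma_{k_0})\le\sigma_{k_0}\le\frac1{f_{i_0k_0}}=\|u_0\|\quad(i\ne i_0). \tag{6}$$

*An updated component cannot neglect an observation assigned to it.* Suppose that $t_{ik}\ge1/K$. Keep only the $i$th term in the numerators of $p_k^+$ and $(\sigma_k^+)^2$ in (3). Both denominators are at most $n$, so $p_k^+\ge 1/(nK)$ and $(\sigma_k^+)^2\ge(x_i-\mu_k^+)^2/(nK)$. Substitution in the Gaussian density gives

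$$t_{ik}\ge\frac1K\quad\Longrightarrow\quad \frac1{f_{ik}^+}\le B\sigma_k^+,\qquad\text{where } B=nK\sqrt{2\pi}\,e^{nK/2}. \tag{7}$$

#### 2.2.3 The domain of attraction

**Theorem 1** *For distinct observations and under (5), $\|u_0^+\|=o(\|u_0\|)$ as $\|u_0\|\to0$. Precisely, for every $\eta>0$ there is $\epsilon>0$, depending only on $\eta$, $c$, $K$ and the sample, such that (5) and $\|u_0\|\le\epsilon$ imply $\|u_0^+\|\le\eta\|u_0\|$.*

**Proof** Let $\|u_0\|\le s_0$. By (5) and (6), $t_{ik_0}\le h(\sigma_{k_0})/c$ for $i\ne i_0$, while $\sum_i t_{ik_0}\ge1/K$. The weighted mean minimizes the weighted sum of squared deviations, so

$$(\sigma_{k_0}^+)^2\le\frac{\sum_{i\ne i_0}t_{ik_0}(x_i-x_{i_0})^2}{\sum_i t_{ik_0}}\le\alpha\,h(\sigma_{k_0}),\qquad\text{where }\alpha=\frac Kc\sum_{i}(x_i-x_{i_0})^2. \tag{8}$$

Using (7), then $h(s)=o(s^2)$ and $\sigma_{k_0}\le\|u_0\|$, we obtain

$$\frac1{f_{i_0k_0}^+}\le B\sigma_{k_0}^+\le B\sqrt{\alpha\,h(\sigma_{k_0})}=o(\|u_0\|). \tag{9}$$

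This estimate is uniform, since $B$, $\alpha$ and $h$ do not depend on $\theta$. For small $\|u_0\|$, the left side of (9) is thus at most $s_0$. By (6) applied to $\theta^+$, it then equals $\|u_0^+\|$. ∎

Take $\eta=1/2$. If an EM sequence starts with $\|u_0\|\le\epsilon$ and satisfies (5) with the same $c$ at every step, then $\|u_0\|$ is at least halved each time. Thus $\sigma_{k_0}\to0$ by (6). Also $\mu_{k_0}\to x_{i_0}$, because the inequality $|z|e^{-z^2/2}\le1$ gives

$$|x_{i_0}-\mu_{k_0}|\le 1/f_{i_0k_0}\le\|u_0\|. \tag{10}$$

### 2.3 Speed of degeneracy

**Theorem 2** *For distinct observations, there are $\epsilon,\alpha,\beta>0$, depending only on $c$, $K$ and the sample, such that (5) and $\|u_0\|\le\epsilon$ imply*

$$(\sigma_{k_0}^+)^2\le\alpha\,\frac{\exp(-\beta/\sigma_{k_0}^2)}{\sigma_{k_0}^2}. \tag{11}$$

**Proof** Take $\epsilon=s_0$ and $\beta=d^2/8$. Then (11) follows from (8) and $\sigma_{k_0}\le1$. ∎

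The particular constants found by Biernacki and Chrétien can also be recovered. If $\epsilon<d$, then (10) gives $|x_i-\mu_{k_0}|\ge d-\epsilon$ for $i\ne i_0$, so (8) holds with $d^2/8$ replaced by $(d-\epsilon)^2/2$ in $h$. Every $\beta<d^2/2$ is therefore admissible for small $\epsilon$, including their value $d^2/4$. If also $\epsilon\le1/K$, then $K/\sigma_{k_0}\le1/\sigma_{k_0}^2$, which removes the factor $K$ from $\alpha$ in (11).

## 3 Discussion

The two conclusions, the vector $u_0$, and the idea of playing the Gaussian tail against the gap $d$ belong to Biernacki and Chrétien (2003). Bound (6) does the work of their two lemmas. It also removes their separate estimate of the $f_{ik_0}^+$ for $i\neq i_0$, because it applies to $\theta^+$ as well as to $\theta$. Bounds (7) and (8) replace all their expansions, so there is no remainder to carry through a square root or an exponential. The inequality behind (7) is a crude weighted form of the classical bound on how many standard deviations an observation can lie from the mean (Samuelson 1968).

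I know of no earlier proof as short as this one. My detailed comparison is with the original paper, in its version of September 24, 2002. I have not been able to consult the full text of Ingrassia and Rocci (2011).

Biernacki and Chrétien assume their restrictions along the whole EM sequence, and they leave open the case of several components degenerating at one observation. Condition (5) gives access to that case. Its first half holds for the component that is highest at $x_{i_0}$, and its second half is automatic after one step (Lemma 1 in the Appendix).

**Corollary 1** *For distinct observations, there is $L<\infty$, depending only on $K$ and the sample, such that every EM sequence $\theta^{(0)},\theta^{(1)},\dots$ with $\ell(\theta^{(0)})\ge L$ satisfies $\ell(\theta^{(q)})\to\infty$ and $\min_k\sigma_k^{(q)}\to0$.*

**Proof** Take $c$ from Lemma 1. Choose $\epsilon$ so that, for every pair $(i_0,k_0)$, we have $\epsilon\le s_0$ and Theorem 1 holds with $\eta=1/2$. Put $L=(K/\epsilon)^n$.

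An EM step never decreases the likelihood (Dempster et al. 1977), so $f(x_{i_0}|\theta^{(1)})\ge K/\epsilon$ for some $i_0$. Writing $m_q=\max_k f_{i_0k}^{(q)}$, we get $m_1\ge1/\epsilon$.

Suppose that $q\ge1$ and $m_q\ge1/\epsilon$, and let $k_0$ attain this maximum. Then (5) holds at $\theta^{(q)}$, and $\|u_0\|=1/m_q$ by (6). Theorem 1 gives $1/m_{q+1}\le\|u_0^+\|\le1/(2m_q)$. By induction, $m_q\to\infty$. Finally, $\ell(\theta^{(q)})\ge c^{n-1}m_q$ and $\min_k\sigma_k^{(q)}\le1/m_q$ for $q\ge1$. ∎

An asymptotic upper bound on the likelihood was proposed as a guard against degeneracy by Biernacki (2004). The threshold above holds for a fixed sample, but its constants are too crude for practical use. The corollary does not describe the fate of each competing component, and nothing is claimed here about the multivariate case.

## Appendix

The following lemma is used only in Corollary 1.

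**Lemma 1** *Let the observations be distinct, with range $R=\max_i x_i-\min_i x_i$, and put $c=1/(BR)$. Then $f(x_i|\theta^+)\ge c$ for every $\theta$ and every $i$.*

**Proof** Since $\sum_k t_{ik}=1$, some $k$ has $t_{ik}\ge1/K$. The center $\mu_k^+$ lies between the extreme observations, so $\sigma_k^+\le R$. By (7), $f(x_i|\theta^+)\ge f_{ik}^+\ge1/(BR)$. ∎
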